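# How Logical Inductors Converge

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a law of the iterated logarithm for logical induction. Let $\omega_n$ be the part of Chaitin's halting probability $\Omega$ not yet enumerated on day $n$. For every computable logical inductor $\boldsymbol P$ and every sentence $\phi$, there is a finite *volatility* $\sigma\ge0$ such that the limit points of

$$\frac{P_n(\phi)-P_\infty(\phi)}{\sqrt{2\omega_n\log\log(1/\omega_n)}}$$

are exactly $[-\sigma,\sigma]$. The market is deterministic, and the law follows from the logical induction criterion alone. The rate is sharp: any undecidable sentence can be given positive volatility, over any deductive process.

The volatility, and even the day-by-day error to leading order, depend only on the real number $P_\infty(\phi)$. If the volatility is positive, that number is Martin-Löf random. We characterize the numbers that occur as limiting beliefs, and show that they form the unit interval of a real closed field which properly extends the field of d.c.e. reals.

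## 1 Introduction

Consider watching a reasoner think about a sentence that its axioms do not decide, such as "Peano arithmetic is consistent". Each day it announces a probability. No proof or refutation will ever arrive, but the number keeps moving as the reasoner discovers related facts. If you plot the announcements, what does the plot look like?

Garrabrant et al. (2016a) propose that such probabilities should be prices that no polynomial-time trader can exploit, and they call a reasoner with this property a *logical inductor*. They show that each price converges, since a trader could otherwise buy low and sell high forever. It would be reasonable to guess that little more can be said. The criterion leaves the algorithm unspecified, it lets deduction be arbitrarily slow, and it forgives any finite loss.

However, a price that drifts too steadily can be exploited by following the trend, and a price that reverses too often can be exploited by betting against it. For a market driven by chance, these two pressures lead to Brownian motion. We show that they impose the Brownian law of fluctuations on a deterministic reasoner as well. The relevant measure of time is how much of the halting probability $\Omega$ remains undiscovered.

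Specifically, logical inductors have the following properties:

- Their errors obey an exact law of the iterated logarithm, with one constant for each sentence.
- Letting them run ahead by any computable amount leaves their errors unchanged to leading order.
- Two of them that converge to the same number make the same error on the same day, to leading order, even if they concern different sentences in different theories.
- When the constant is positive, the limiting belief is an algorithmically random number.
- Their possible limiting beliefs are closed under algebraic operations, and have a description that mentions neither logic nor polynomial time.

### 1.1 Related work

Convergence is Theorem 4.1 of Garrabrant et al. (2016a). The extended version (Garrabrant et al. 2016b, Sec. 5.5) shows that, over a theory that represents computation, there is no computable modulus of convergence uniform in the sentence. We know of no earlier sharp rate, or characterization of the limiting values.

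The closest results concern monotone approximations. Kučera and Slaman (2001) show that a bounded, increasing, computable sequence has error $O(\omega_n)$. Barmpalias and Lewis-Pye (2017) show that the ratio of this error to $\omega_n$ converges, and we use their theorem throughout. Miller (2017) turns the limit into a derivation on the d.c.e. reals, which form a real closed field (Ambos-Spies, Weihrauch, and Zheng 2000; Raichev 2005; Ng 2006). Titov (2024) extends the limit theorem to monotone translation functions on arbitrary reals. These results rely on bounded variation. Ours treat approximations of unbounded variation, where a term of order larger than $\sqrt{\omega_n}$ appears. Theorem 4.2 is the counterpart of Miller's derivation at that scale.

The idea of deriving probabilistic laws from inexploitability belongs to game-theoretic probability. Refer to Shafer and Vovk (2001) for the iterated logarithm as accumulated variance tends to infinity. Our use of three exponential bets in Section 6.5 is adapted from their lower bound. Refer to Vovk (2011, 2012) for the variation of prices with jumps and the Brownian behavior of continuous prices, and to Heyde (1977) for tails of convergent martingales under stochastic hypotheses. The difficulty specific to our setting is that the total variance is finite, prices may jump, and no trader knows when the variance will run out.

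## 2 Setup

### 2.1 Notation

Sequences are written in boldface and indexed by days $n\ge1$. For a sequence $\boldsymbol x$, we write $x_\infty$ for its limit, $x_{\le n}$ for its first $n$ terms, and $\Delta_n:=x_{n+1}-x_n$ for its steps. Logarithms are natural unless marked. We write $\operatorname{clip}_{[a,b]}(z):=\min(b,\max(a,z))$.

A real is *left-c.e.* if it is the limit of a computable nondecreasing sequence of rationals. It is *d.c.e.* if it is a difference of two left-c.e. reals, or equivalently the limit of a computable rational sequence with $\sum|\Delta_n|<\infty$.

### 2.2 Markets and traders

We use the definitions of Garrabrant et al. (2016a). Let $\Gamma$ be a consistent theory. A *world* $W$ assigns 0 or 1 to every sentence. A *deductive process* for $\Gamma$ is a decreasing sequence $\boldsymbol D$ of sets of worlds whose intersection is the set of completions of $\Gamma$, such that it is decidable whether a given finite truth assignment extends to a member of $D_n$.

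A *market* $\boldsymbol P$ is a computable assignment of rational prices $P_n(\phi)\in[0,1]$. A *feature* is a circuit in the prices seen so far, including today's, built from rational constants, $+$, $\times$, and $1/\max(\cdot,1)$. Since $z/\max(z,1)=\min(z,1)$, features can express minima and maxima. A *trader* $\boldsymbol t$ prints, in time polynomial in $n$, finitely many sentences $\psi$ together with features $t_n(\psi)$ saying how many shares to buy. Its *worth* on day $n$ in a world $W\in D_n$ is

$$\sum_{m\le n}\sum_\psi t_m(\psi)\,\bigl(W(\psi)-P_m(\psi)\bigr).$$

The market is a *logical inductor* if every trader whose worth is bounded below, over all such $n$ and $W$, also has worth bounded above. In particular, all logical inductors in this paper are computable.

### 2.3 The clock

Fix the halting probability $\Omega\in(0,1)$ of a universal prefix-free machine. Fix nondecreasing rationals $\Omega_n\ge0$ that converge to it and are computable in time polynomial in $n$. For large $n$ and small $h$, define

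$$\omega_n:=\Omega-\Omega_n,\qquad \rho(h):=\sqrt{2h\log\log(1/h)},\qquad \rho_n:=\rho(\omega_n).$$

We need two published facts.

**Fact A** (Chaitin 1975; Solovay, see Downey and Hirschfeldt 2010)**.** *A real is Martin-Löf random if and only if it lies in only finitely many members of each uniformly c.e. sequence of open sets with summable measures. It suffices to consider sequences of rational intervals. The number $\Omega$ is Martin-Löf random.*

**Fact B** (Barmpalias and Lewis-Pye 2017; for this formulation see Titov 2024, Theorem 1.7)**.** *If $\alpha_n$ is a computable nondecreasing sequence of rationals with finite limit $\alpha$, then $(\alpha-\alpha_n)/\omega_n$ converges to a finite number that depends only on $\alpha$.*

Thus a different machine or enumeration changes $\omega_n$ only by an asymptotically constant positive factor. Taking $\alpha_n=\Omega_{f(n)}$ gives

$$\omega_{f(n)}/\omega_n\to1\quad\text{for every computable strictly increasing } f. \tag{1}$$

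If the days $N_k$ are computable, and the positive rationals $\varepsilon_k$ are computable and summable, then Fact A applied to the intervals $(\Omega_{N_k},\Omega_{N_k}+\varepsilon_k)$ gives

$$\omega_{N_k}\ge\varepsilon_k\quad\text{for all large }k. \tag{2}$$

In particular, $\omega_n\ge2^{-n}$ eventually.

### 2.4 Tame sequences

We isolate the property of prices that drives our results. It is a pathwise analogue of the "good integrator" definition of a semimartingale (Protter 2005).

**Definition 2.1** (Holding rule)**.** *A **holding rule** for $\boldsymbol x$ is a sequence of features $H_n$ of $x_{\le n}$, printable in time polynomial in $n$. It is **bounded** if its values along $\boldsymbol x$ are bounded. Its **gains** are $G_n:=\sum_{m<n}H_m\Delta_m$.*

**Definition 2.2** (Tame sequence)**.** *A convergent computable sequence of rationals is **tame** if every bounded holding rule has bounded gains.*

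**Lemma 1.**

1. *For every logical inductor $\boldsymbol P$ and sentence $\phi$, the sequence $x_n=P_n(\phi)$ is tame.*
2. *Rational affine images of tame sequences are tame. So are computable rational sequences with $\sum|\Delta_n|<\infty$.*
3. *If $\boldsymbol x$ is tame, and membership of $n$ in $\{k_1<k_2<\cdots\}$ is decidable in time polynomial in $n$, then $\sum_i(x_{k_{i+1}}-x_{k_i})^2<\infty$.*

*Proof.* Part 2 is immediate. For part 3, hold $-2x_{k_i}$ on the days $[k_i,k_{i+1})$. The gains on day $k_I$ are

$$\sum_{i<I}(x_{k_{i+1}}-x_{k_i})^2-x_{k_I}^2+x_{k_1}^2 .$$

For part 1, convergence is known. A trader that buys $H_n-H_{n-1}$ shares of $\phi$ on day $n$, with $H_0=0$, has worth $G_n+H_n(W(\phi)-x_n)$. For $H_n=-2x_n$ this is $\sum_{m<n}\Delta_m^2+O(1)$, so the criterion gives $\sum\Delta_m^2<\infty$.

Now take any bounded rule, scaled so that $|H_n|\le\frac12$, and let $K_n:=\prod_{m<n}(1+H_m\Delta_m)$. The trader that holds $K_nH_n$ shares has worth

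$$K_n\bigl(1+H_n(W(\phi)-x_n)\bigr)-1\ge K_n/2-1,$$

so $K_n$ is bounded above. Since $\log(1+\zeta)\ge\zeta-\zeta^2$ for $|\zeta|\le\frac12$, we have $G_n\le\log K_n+\sum\Delta_m^2$. The same argument for $-H_n$ bounds $G_n$ below. □

## 3 The law of the iterated logarithm

**Definition 3.1** (Volatility)**.** *The **volatility** of a tame sequence is the number $\sigma\ge0$ given by*

$$\sigma^2:=\lim_{n\to\infty}\frac1{\omega_n}\sum_{m\ge n}\Delta_m^2 .$$

The limit exists and is finite, by Lemma 1 and Fact B.

**Theorem 3.1** (Iterated logarithm)**.** *Let $\boldsymbol x$ be a tame sequence with volatility $\sigma$, such as the price of any sentence in any logical inductor. Then $(x_n-x_\infty)/\rho_n$ is bounded, and its set of limit points is $[-\sigma,\sigma]$.*

*Proof.* See Sections 6.1–6.5. □

**Theorem 3.2** (Sharpness)**.** *Let $\boldsymbol D$ be a deductive process for $\Gamma$, let $\phi$ be independent of $\Gamma$, and let $s\ge0$ be rational. There is a logical inductor over $\boldsymbol D$ in which the price of $\phi$ has volatility $s$.*

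*Proof.* See Section 5.3. □

## 4 Properties of Limiting Beliefs

The reason to expect Theorem 3.1 is roughly this.

> A trader who knew $\Omega$ would know, up to a constant factor, how much variance the price had left to spend. It could then bet on the final stretch of the path, and profit if the fluctuations there were too large or too small.
>
> No trader knows $\Omega$, but a trader can spread a finite budget over all guesses at it. The market limits the total profit, so the guesses that profit form a set of small measure. We can enumerate those guesses by running the market. Since $\Omega$ is random, it is eventually not among them.

We now describe what the law implies about errors and about limits.

### 4.1 Errors

**Theorem 4.1** (Slow revision)**.** *If $\boldsymbol x$ is tame and $f$ is computable and strictly increasing, then $x_{f(n)}-x_n=o(\rho_n)$.*

*Proof.* See Section 6.4. □

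For example, replacing day $n$ by day $A(n,n)$, where $A$ is the Ackermann function, does not affect the normalized error in the limit.

**Definition 4.1** (Smooth function)**.** *A function $g$ is **smooth at** $p\in\mathbb R^r$ if it is $C^2$ on a closed rational box with $p$ in its interior, and $g$ and $\nabla g$ are computable on that box.*

**Theorem 4.2** (Chain rule)**.** *Let $\boldsymbol x^1,\dots,\boldsymbol x^r,\boldsymbol y$ be tame. Suppose $g$ is smooth at $p=(x^1_\infty,\dots,x^r_\infty)$ and $y_\infty=g(p)$. Then*

$$y_n-y_\infty=\sum_{l=1}^r\partial_lg(p)\,(x^l_n-x^l_\infty)+o(\rho_n).$$

*Proof.* See Section 6.6. □

The sequences may come from unrelated markets. If an inductor $\boldsymbol P$ for arithmetic and an inductor $\boldsymbol Q$ for set theory have $P_\infty(\phi)=Q_\infty(\psi)$, then $P_n(\phi)-Q_n(\psi)=o(\rho_n)$. By Theorem 3.1, the two prices have the same volatility. Volatility is therefore an invariant of the limiting number.

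### 4.2 Limits

**Theorem 4.3** (Volatile limits are random)**.** *If a tame sequence has positive volatility, then its limit is Martin-Löf random and is not d.c.e.*

*Proof.* See Section 6.7. □

To say exactly which numbers are limits, we use traders with no constraint on runtime or continuity.

**Definition 4.2** (Fair real)**.** *A **policy** is a total computable function $\pi$ from nonempty finite sequences of rationals to $[-1,1]\cap\mathbb Q$. A sequence $\boldsymbol x$ **resists** $\pi$ if $\sum_{m<n}\pi(x_{\le m})\Delta_m$ is bounded above. A real is **fair** if, for every policy, some computable rational sequence converging to it resists that policy.*

The order of the quantifiers matters. If one computable sequence resists every policy, then it resists the policy that holds the sign of its next step, so it has bounded variation. Exchanging the quantifiers thus defines the d.c.e. reals.

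**Theorem 4.4** (Possible limits)**.** *For $p\in(0,1)$, the following are equivalent.*

1. *$p=P_\infty(\phi)$ for some logical inductor and some sentence.*
2. *$p$ is fair.*
3. *For every $\Gamma$, every deductive process $\boldsymbol D$ for $\Gamma$, and every $\phi$ independent of $\Gamma$, some logical inductor over $\boldsymbol D$ has $P_\infty(\phi)=p$.*

**Theorem 4.5** (The field of limits)**.** *The fair reals form a real closed field that properly contains the d.c.e. reals.*

*Proof of both theorems.* See Section 5.5. □

## 5 Construction

### 5.1 Proof sketch

We want to dictate the price of one undecidable sentence and let a fixed point determine the other prices. The traders, taken together, can then profit only through that sentence. It might still be true and might still be false, so they can hold only a bounded multiple of their wealth in it. This reduces the whole criterion to resisting a single policy.

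To produce volatility, we take steps of prescribed sizes and choose their directions against that policy. To characterize limits, we also need a converse: the limit of a tame sequence must be approximable against a policy far slower than any trader. We obtain this by having a trader carry out the policy's orders in small installments.

### 5.2 Pinning a price

**Lemma 2.** *Let $\boldsymbol D$ be a deductive process for $\Gamma$, let $\phi$ be independent of $\Gamma$, and let $\delta\in(0,\frac12)$ be rational. There is a policy $\pi$ such that every computable rational sequence $\boldsymbol x$ in $[\delta,1-\delta]$ that resists $\pi$ is the price of $\phi$ in some logical inductor over $\boldsymbol D$.*

*Proof.* We build $P_n$ from $x_{\le n}$, using a budgeting device like that of Garrabrant et al. (2016b, Sec. 5.2).

**Budgets.** Effectively list all pairs $(\boldsymbol t^i,b_i)$ of a trader and a positive integer, using clocked programs. Trader $i$ enters on day $i$. Let $v_i$ be the sum of the absolute values of its trades before that day, and set

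$$\tilde t^i_n:=\frac{t^i_n}{b_i+v_i+1},\qquad g^i_n(W):=\sum_\psi\tilde t^i_n(\psi)\bigl(W(\psi)-P_n(\psi)\bigr).$$

Its account is $A^i_n(W):=1$ for $n<i$, and $A^i_n:=A^i_{n-1}+\alpha^i_ng^i_n$ for $n\ge i$. Here $\alpha^i_n:=0$ if $A^i_{n-1}$ vanishes somewhere on $D_n$, and otherwise

$$\frac1{\alpha^i_n}:=\max\Bigl(1,\ \max_{W\in D_n}\frac{-g^i_n(W)}{A^i_{n-1}(W)}\Bigr).$$

Only finitely many sentences matter, so $\alpha_n^i$ is continuous in $P_n$ and exactly computable at rational prices. By induction, $A^i_n\ge0$ on $D_n$.

If the worth of $\boldsymbol t^i$ is always at least $-b_i$, then $1+\sum_{m=i}^ng^i_m>0$ on $D_n$, and so $\alpha^i_n=1$ for all $n\ge i$. The criterion will therefore follow if every account is bounded above, over all $n$ and $W\in D_n$.

**Prices.** Let $T_n:=\sum_{i\le n}2^{-i}\alpha^i_n\tilde t^i_n$. Set $P_n(\phi):=x_n$. Let $\Lambda'$ be the finite set of other sentences traded by $t^1_n,\dots,t^n_n$, and price all remaining sentences at 0.

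Lemma 1 of Garrabrant et al. (2016a) states that, for any continuous $N:[0,1]^{\Lambda'}\to\mathbb R^{\Lambda'}$ and $\varepsilon>0$, some rational $Q$ satisfies $N(Q)\cdot(W-Q)<\varepsilon$ for all $W\in\{0,1\}^{\Lambda'}$. Hence we can find, by search, prices on $\Lambda'$ with

$$\sum_{\psi\in\Lambda'}T_n(\psi)\bigl(W(\psi)-P_n(\psi)\bigr)<2^{-n}\quad\text{for all }W.$$

**Definition of the policy.** Let $S_n:=\sum_{m\le n}T_m(\phi)$ and $K_n:=3+\sum_{m<n}S_m\Delta_m$. For $W\in D_n$, summation by parts gives

$$0\le\sum_i2^{-i}A^i_n(W)\le K_n-1+S_n\bigl(W(\phi)-x_n\bigr). \tag{3}$$

Both values of $W(\phi)$ occur in $D_n$. Averaging the two resulting inequalities with weights $x_n$ and $1-x_n$ gives $K_n\ge1$. Taken separately, they give $|S_n|\le K_n/\delta$. Define

$$\pi(x_{\le n}):=\delta S_n/K_n,$$

and extend $\pi$ to all rational sequences by first clipping each entry to $[\delta,1-\delta]$.

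We have $K_{n+1}\le K_n\exp(\pi(x_{\le n})\Delta_n/\delta)$. If $\boldsymbol x$ resists $\pi$, then $K_n$ and $S_n$ are bounded, and (3) bounds every account. □

### 5.3 Proof of Theorem 3.2

Take $\pi$ from Lemma 2 with $\delta=\frac14$. Choose computable rationals $d_n\in[0,\frac18]$ such that $d_n^2$ is within $4^{-n}$ of $\min(\frac1{64},s^2(\Omega_{n+1}-\Omega_n))$. By (2),

$$\sum_{m\ge n}d_m^2=(s^2+o(1))\,\omega_n .$$

Set $x_1:=\frac12$. Take $\Delta_n:=-d_n$ if $\pi(x_{\le n})+8(x_n-\frac12)\ge0$, and $\Delta_n:=d_n$ otherwise. Whenever $|x_n-\frac12|>\frac18$, the step points toward $\frac12$, so the sequence stays in $[\frac14,\frac34]$. Moreover,

$$\sum_{m<n}\pi(x_{\le m})\Delta_m\le-8\sum_{m<n}(x_m-\tfrac12)\Delta_m=4\sum_{m<n}d_m^2-4(x_n-\tfrac12)^2 .$$

Thus $\boldsymbol x$ resists $\pi$. By Lemma 2 it is the price of $\phi$ in a logical inductor, and its volatility is $s$. □

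### 5.4 Slow execution

**Lemma 3.** *Let $\boldsymbol x^1,\dots,\boldsymbol x^r$ be tame, and let $g$ be smooth at their vector of limits $p$. Then $q:=g(p)$ is fair.*

*Proof.* Rationals are fair, so assume that $q$ is irrational. Fix a policy $\pi$. Write $\vec x_n:=(x^1_n,\dots,x^r_n)$, and fix a day $k_1$ from which $\vec x_n$ stays in the box of Definition 4.1.

We run an algorithm in rounds. Round $i$ computes rational approximations $q_i$ and $\vec d_i$ to $g(\vec x_{k_i})$ and $\nabla g(\vec x_{k_i})$, each within $2^{-i}$. It then chooses a position $s_i\in[-1,1]$ with $|s_i-s_{i-1}|\le1/i$, starting from $s_0=0$. Finally, it sets $k_{i+1}$ to $k_i$ plus the total number of computation steps used so far.

**Definition of the positions.** The algorithm also builds a sequence $a_1,a_2,\dots$. Write $\pi_n:=\pi(a_{\le n})$ and $\pi_0:=0$. Suppose $a_1,\dots,a_{n-1}$ have been accepted and the position is $\pi_{n-1}$. In the next round $i$, *propose* $a:=q_i$, and compute $\pi':=\pi(a_1,\dots,a_{n-1},a)$.

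If $\pi'=\pi_{n-1}$, accept $a_n:=a$ without moving. Otherwise let $\epsilon$ be the sign of $\pi'-\pi_{n-1}$, and set the limit price $L:=a+\epsilon2^{-n}$. In each round $i$, starting with the present one:

- if $\epsilon(q_i-L)\le0$, move the position by $1/i$ toward $\pi'$;
- otherwise, move it by $1/i$ toward $\pi_{n-1}$.

Shorten any move that would overshoot. If the position reaches $\pi'$, accept $a_n:=a$. If it returns to $\pi_{n-1}$, withdraw the proposal and make a new one in the next round.

Every proposal ends, because $q_i\to q\ne L$ and $\sum1/i=\infty$. For fixed $n$, a proposal is accepted if it is made once all remaining $q_i$ are within $2^{-n}$ of each other. Hence $\boldsymbol a$ is an infinite computable sequence converging to $q$.

**Bounding the cost.** Simulating the algorithm for $n$ steps reveals every $k_{i+1}\le n$, along with $s_i$ and $\vec d_i$. So holding the constant $s_id_i^l$ on the days $[k_{i+1},k_{i+2})$ is a bounded holding rule for $\boldsymbol x^l$. By tameness,

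$$\sum_is_i\,\vec d_i\cdot(\vec x_{k_{i+2}}-\vec x_{k_{i+1}})$$

has bounded partial sums. Let $e_i:=\|\vec x_{k_{i+1}}-\vec x_{k_i}\|$. Lemma 1 gives $\sum e_i^2<\infty$. By Taylor's theorem, the $i$th term above differs from $s_{i+1}(q_{i+2}-q_{i+1})$ by

$$O\bigl(2^{-i}+e_{i+1}^2+e_ie_{i+1}+e_{i+1}/i\bigr),$$

which is summable by Cauchy–Schwarz. Summing by parts, the cost $\sum_i(s_i-s_{i-1})q_i$ has bounded partial sums.

**Resisting the policy.** Every move satisfies $(s_i-s_{i-1})q_i\le(s_i-s_{i-1})L$. So a withdrawn proposal costs at most 0, and the $m$th accepted proposal costs at most $(\pi_m-\pi_{m-1})a_m+2^{1-m}$. It follows that $\sum_{m\le n}(\pi_m-\pi_{m-1})a_m$ is bounded below. Therefore

$$\sum_{m<n}\pi_m(a_{m+1}-a_m)=\pi_na_n-\sum_{m\le n}(\pi_m-\pi_{m-1})a_m$$

is bounded above. □

### 5.5 Proof of Theorems 4.4 and 4.5

In Theorem 4.4, statement 3 clearly implies statement 1. Statement 1 implies statement 2 by Lemmas 1 and 3, with $g$ the identity.

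Suppose $p$ is fair. Choose a rational $\delta>0$ with $\delta<p<1-\delta$, take the policy constructed in Lemma 2, and take a computable sequence that converges to $p$ and resists it. Clipping this sequence to $[\delta,1-\delta]$ changes only finitely many steps and none of the policy's values. The clipped sequence thus resists the policy too, and Lemma 2 gives statement 3.

For Theorem 4.5, note that fairness is preserved by $p\mapsto ap+b$ for rationals $a\ne0$ and $b$: given $\pi$, resist the policy $\operatorname{sign}(a)\,\pi(ax_1+b,\dots,ax_n+b)$. Together with Theorem 4.4 and Lemma 1, this shows that every fair real is the limit of a tame sequence. By Lemma 3, the fair reals are closed under smooth functions. In particular they form a field.

A real that is algebraic over this field is a simple root of its minimal polynomial. Locally, a simple root is an analytic function of the coefficients, and both the root and its gradient are computable from them. Such a real is therefore fair, and the field is real closed. It contains the d.c.e. reals by the remark after Definition 4.2. The containment is proper by Theorems 3.2 and 4.3. □

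## 6 Proofs

Nothing in this section depends on Section 5. Fix a tame sequence $\boldsymbol x$ with volatility $\sigma$.

Features are continuous, so they cannot stop a bet at an exact threshold. We instead use a *soft stop*. Given a process $Z_n$, a monitored quantity $Q_n$, and a level $R>0$, multiply the increment $Z_{m+1}-Z_m$ by

$$\chi_m:=\operatorname{clip}_{[0,1]}\Bigl(2-\max_{i\le m}Q_i/R\Bigr).$$

This is the fraction of thresholds $\ell\in[R,2R]$ that $Q$ has not reached by day $m$. The resulting process is thus the average, over $\ell\in[R,2R]$, of $Z$ stopped on the first day that $Q\ge\ell$.

### 6.1 Large steps

The classical law needs a hypothesis that excludes large jumps. Here the required condition holds automatically.

**Lemma 4.** $\displaystyle\sum_{m\ge n,\ |\Delta_m|>\omega_n}\Delta_m^2=o(\omega_n)$.

*Proof.* For $l\ge0$, let $\mu_l$ be the measure that places mass $\Delta_m^2$ at $\Omega_m$ for every $m$ with $2^l\le\log_2(1/|\Delta_m|)<2^{l+1}$. Fix a rational $\varepsilon>0$. Let $U_l$ be the union of the rational open intervals $I$ with $\mu_l(I)>\varepsilon|I|$. These sets are uniformly c.e.

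Every finite family of intervals has a subfamily with the same union that covers no point more than twice. Hence $|U_l|\le2\mu_l(\mathbb R)/\varepsilon$, which is summable in $l$. By Fact A, there is an $l_0$ such that $\Omega\notin U_l$ for $l\ge l_0$. For these $l$ and all $n$,

$$\mu_l([\Omega_n,\Omega])\le\varepsilon\omega_n .$$

For large $n$, every $m\ge n$ has $|\Delta_m|\le\omega_n^{1/4}$, since $\sum_{m\ge n}\Delta_m^2=O(\omega_n)$. The steps with $\omega_n<|\Delta_m|\le\omega_n^{1/4}$ belong to at most three values of $l$, all at least $l_0$ when $n$ is large. Their contribution is at most $3\varepsilon\omega_n$. □

### 6.2 Windows

Fix rationals $\theta\in(0,1)$ and $\eta>0$. For each *scale* $j\ge3$, let $h_j:=\theta^j$, and choose computable positive rationals $\lambda_j\sim\sqrt{2\log j/h_j}$. Define the truncated steps

$$w_{j,m}:=\operatorname{clip}_{[-\eta,\eta]}(\lambda_j\Delta_m).$$

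For a rational *guess* $\tau$ and a rational $a\in[0,1)$, define the *window*

$$J(j,\tau,a):=\{m:\ \tau-h_j\le\Omega_m<\tau-ah_j\}.$$

This is an interval of days $[u,u')$, possibly empty or infinite, and it does not depend on prices. For $u\le n\le u'$ and a constant $c$ with $0<c\eta\le\frac12$, put

$$X_n:=\frac{\lambda_j(x_n-x_u)}{2\log j},\qquad V_n:=\frac{\lambda_j^2}{2\log j}\sum_{u\le m<n}\Delta_m^2,\qquad E^c_n:=\prod_{u\le m<n}(1+cw_{j,m}).$$

We use $E^c_n$ only for finite $n$. Call $\tau$ *accurate* at scale $j$ if $0<\tau-\Omega\le h_j/j$.

**Lemma 5.** *As $j\to\infty$, uniformly over accurate guesses and over $n$,*

$$\omega_u/h_j\to1,\qquad\omega_{u'}/h_j\to a,\qquad V_{u'}\to\sigma^2(1-a),$$

*where $\omega_\infty:=0$, and*

$$\log E^c_n=\bigl(2cX_n-c^2V_n+o(1)\bigr)\log j. \tag{4}$$

*Also, $x_n-x_u=(1+o(1))X_n\,\rho(h_j)$.*

*Proof.* The first two limits hold because $\omega_{m+1}/\omega_m\to1$, by (1). The third follows from the definition of $\sigma$. The last claim holds because $\log\log(1/h_j)\sim\log j$.

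For (4), there is a constant $C$ such that, for all real $\zeta$,

$$\bigl|\log\bigl(1+c\operatorname{clip}_{[-\eta,\eta]}\zeta\bigr)-c\zeta+\tfrac12c^2\zeta^2\bigr|\le C\min(|\zeta|^3,\zeta^2).$$

Sum this with $\zeta=\lambda_j\Delta_m$ over $m\ge u$. The steps with $|\Delta_m|\le\omega_u$ contribute $O(\lambda_j^3\omega_u^2)=o(\log j)$. By Lemma 4, the others contribute $o(\lambda_j^2\omega_u)=o(\log j)$. □

### 6.3 Guessing $\Omega$

A *scheme* specifies, computably in $k\ge3$, pairwise disjoint finite nonempty sets $B_k$ of scales, and positive rationals $z_k$ with $\sum z_k<\infty$. Let $M_k:=\max_{j\in B_k}\lceil j/h_j\rceil$. For each guess $\tau\in\{1/M_k,2/M_k,\dots,1\}$, the scheme specifies an account

$$Z^{k,\tau}_n=z_k+\sum_{m<n}\sum_{j\in B_k}s^{k,\tau}_{j,m}\,w_{j,m},$$

subject to three conditions.

- Every balance $Z_n^{k,\tau}$ is nonnegative.
- The stakes satisfy $|s^{k,\tau}_{j,m}|\le C/\log j$ for a single constant $C$, and they vanish unless $m\in J(j,\tau,0)$.
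- Each stake $s^{k,\tau}_{j,m}$ is a feature of $x_{\le m}$. All stakes and balances of level $k$ through day $n$ can be printed in time $C_kn^d$, where $C_k$ is computable and $d$ is fixed.

Let $\tau_k$ be the least guess of level $k$ above $\Omega$. It is accurate at every scale in $B_k$.

**Lemma 6.** *In every scheme, $\sup_nZ_n^{k,\tau_k}\to0$ as $k\to\infty$.*

*Proof.* Fix a rational $\gamma>0$.

**Definition of the holding rule.** Choose computable days $N_k$ so late that, on day $n$, the levels with $N_k\le n$ can be listed and all their features printed in polynomial time. For instance, take the running time of a program that computes the parameters of levels $3,\dots,k$ and writes $C_3,\dots,C_k$ in unary.

Let $h_k^*:=\max_{j\in B_k}h_j$, and call $(k,\tau)$ *funded* if $\tau-h_k^*>\Omega_{N_k}$. A funded account stakes nothing through day $N_k$. Since $\sum h_k^*<\infty$, (2) shows that $(k,\tau_k)$ is funded for all large $k$.

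Apply a soft stop to each funded account, monitoring its own balance at level $\gamma$. The stopped balance $\tilde Z$ is nonnegative, and it is at least $\gamma$ from the first day on which $Z\ge2\gamma$. For $j\in B_k$, define

$$S_{j,m}:=\frac1{M_k}\sum_{\tau\text{ funded}}\chi^{k,\tau}_ms^{k,\tau}_{j,m},\qquad H_m:=\sum_j\lambda_jS_{j,m}.$$

At most $h_jM_k+1\le2h_jM_k$ guesses have $m\in J(j,\tau,0)$. Hence

$$S_{j,m}=O(h_j/\log j)=O(\lambda_j^{-2}).$$

The $\lambda_j$ grow geometrically, so $H_m$ is a bounded holding rule.

**Analyzing its gains.** Geometric growth also bounds the cost of truncation:

$$H_m\Delta_m-\sum_jS_{j,m}w_{j,m}=O\Bigl(\sum_{j:\ \lambda_j|\Delta_m|>\eta}\frac{|\Delta_m|}{\lambda_j}\Bigr)=O(\Delta_m^2).$$

These errors are summable, as are the $z_k$. By tameness,

$$\sup_n\sum_{(k,\tau)\text{ funded}}\tilde Z_n^{k,\tau}/M_k<\infty .$$

Now enumerate the interval $(\tau-1/M_k,\tau)$ when a funded account $Z^{k,\tau}$ first reaches $2\gamma$. This is effective because $\boldsymbol x$ is computable. The last display shows that these intervals have finite total length. By Fact A, only finitely many contain $\Omega$. Thus $\sup_nZ_n^{k,\tau_k}\le2\gamma$ for all large $k$. □

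### 6.4 The upper bound and slow revision

Take $B_j:=\{j\}$, and let $\tau_j$ be the corresponding accurate guess. We claim that, for every rational $a\in[0,1)$, the windows $J(j,\tau_j,a)$ satisfy

$$\limsup_{j\to\infty}\ \sup_{u\le n\le u'}|X_n|\le\sigma\sqrt{1-a}. \tag{5}$$

**Definition of the scheme.** Let $v:=\sigma^2(1-a)$. Take rationals $\xi>\sqrt v$ and $\gamma>0$ with $2-v/\xi^2>1+3\gamma$. Set

$$c:=1/\xi,\qquad\eta:=\xi/2,\qquad z_j:=1/\lceil j^{1+\gamma}\rceil,\qquad\kappa:=1/\lceil\log_2j\rceil.$$

The account $(j,\tau)$ stakes $c\min(Z_m,\kappa)$ on each day of $J(j,\tau,a)$, and nothing on other days. Its balance stays positive because $|cw_{j,m}|\le\frac12$. So this is a scheme.

**Analyzing the balance.** Let $\Phi(z):=\int_\kappa^z dr/\min(r,\kappa)$, so that $\log z\le\Phi(z)\le z/\kappa$. For $\mu:=\min(z,\kappa)$ and $\zeta>-1$,

$$\Phi(z+\mu\zeta)-\Phi(z)\ge\log(1+\zeta).$$

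Indeed, the derivative of the left side is $\mu/\min(z+\mu\zeta,\kappa)$, which is at least $1/(1+\zeta)$ for $\zeta\ge0$ and at most $1/(1+\zeta)$ for $\zeta\le0$. Summing over the window gives

$$Z_n\ge\kappa\,(\log z_j+\log E_n^c).$$

If $j$ is large and $X_n\ge\xi$ at some finite $n$, then (4) gives

$$Z^{j,\tau_j}_n\ge\kappa\,(2\gamma-o(1))\log j\ge\gamma.$$

By Lemma 6, this happens for only finitely many $j$. Applying the same argument to $-\boldsymbol x$, and letting $\xi$ decrease to $\sqrt v$, proves (5).

**Passing from windows to days.** Let $f$ be computable and strictly increasing. Given a large $n$, choose $j$ with $h_{j+2}<\omega_n\le h_{j+1}$. Then $\rho(h_j)\le(\theta^{-1}+o(1))\rho_n$.

The windows $J(j,\tau_j,0)$ and $J(j,\tau_j,\theta^3)$ begin on the same day. The first never ends, and the second contains both $n$ and, by (1), $f(n)$. So (5) and the triangle inequality give

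$$\limsup_n\frac{|x_n-x_\infty|}{\rho_n}\le\frac{\sigma\bigl(1+\sqrt{1-\theta^3}\bigr)}\theta,\qquad\limsup_n\frac{|x_{f(n)}-x_n|}{\rho_n}\le\frac{2\sigma\sqrt{1-\theta^3}}\theta .$$

Letting $\theta\to1$ proves Theorem 4.1, and also

$$|x_n-x_\infty|\le(\sigma+o(1))\rho_n. \tag{6}$$

### 6.5 The lower bound

We now finish the proof of Theorem 3.1. If $\sigma=0$, then (6) suffices, so suppose $\sigma>0$.

Fix $\theta$ and let $v:=\sigma^2(1-\theta)$. Take a rational $c>0$ with $c^2v<1$. For any sufficiently small rational $\delta\in(0,c)$, there is a rational $\beta$ with

$$c^2v+2(c+\delta)\delta v<\beta<1 .$$

Set $\eta:=1/(4c)$ and $R_j:=\lceil j^\beta\rceil$. Call a window $J(j,\tau,\theta)$ with an accurate guess a *miss* if $|X_{u'}-cV_{u'}|\ge\delta v$. We construct a bet that profits from misses.

**Definition of the bet.** On any window $J(j,\tau,\theta)$, accurate or not, let

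$$F_n:=\tfrac14E_n^{c-\delta}+\tfrac14E_n^{c+\delta}-E_n^c ,$$

so that $F_u=-\frac12$. Apply a soft stop at level $R_j$, monitoring the largest of the three products. Let $Y_n$ be the stopped process plus $\frac12$.

Each factor of each product is at most $\frac32$, so the stopped products never exceed $3R_j$. Hence $Y_u=0$ and $Y_n\ge-3R_j$. Also, $Y_{m+1}-Y_m$ equals $w_{j,m}$ times a feature of $x_{\le m}$ whose absolute value is at most $2cR_j$.

**A miss pays at least $\frac12$.** Let $\tau$ be accurate and $j$ large, and consider any $n\in[u,u']$. By (4),

$$\frac{\log(E_n^{c\pm\delta}/E_n^c)}{\log j}=\pm2\delta(X_n-cV_n)-\delta^2V_n+o(1).$$

If $|X_n-cV_n|\ge\delta v$, then one choice of sign makes this at least $\delta^2v-o(1)$. That ratio exceeds 4, and so $F_n\ge0$.

If instead $|X_n-cV_n|<\delta v$, then each $c'\in\{c-\delta,c,c+\delta\}$ satisfies

$$\frac{\log E^{c'}_n}{\log j}\le(2c'c-c'^2)V_n+2c'\delta v+o(1)\le c^2v+2(c+\delta)\delta v+o(1)<\beta .$$

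All three products are then below $R_j$, so $n$ is not the stopping day of any threshold.

Thus $F\ge0$ on every stopping day. On a miss we also have $F_{u'}\ge0$. Averaging over thresholds, a miss gives $Y_{u'}\ge\frac12$.

**Definition of the scheme.** Let $B_k:=\{2^k,\dots,2^{k+1}-1\}$ and $z_k:=k^{-2}$. For a fixed guess, the windows $J(j,\tau,\theta)$ with $j\in B_k$ are disjoint and occur in order of $j$. An account that enters window $j$ with balance $Z$ takes $\min(Z,z_k)/(3R_j)$ copies of the bet. Its balance stays nonnegative, and its stakes are at most $cz_k=O(1/\log j)$ in absolute value. So this is a scheme.

**Analyzing the balance.** If $k$ is large and all windows of the account $(k,\tau_k)$ are misses, then its final balance is at least

$$\sum_{j\in B_k}\frac{z_k}{6R_j}.$$

This tends to infinity with $k$, because $\beta<1$. By Lemma 6, every large $k$ must therefore have a window that is not a miss. On that window, $X_{u'}\ge(c-\delta)v-o(1)$.

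Lemma 5 gives $\rho_u\sim\rho(h_j)$ and $\rho_{u'}\sim\sqrt\theta\,\rho_u$. Applying (6) on day $u'$, we find infinitely many days $u$ with

$$x_\infty-x_u\ge\bigl((c-\delta)v-\sigma\sqrt\theta-o(1)\bigr)\rho_u .$$

Let $\delta\to0$, then $c\to v^{-1/2}$, and then $\theta\to0$. With (6), this shows that $e_n:=(x_n-x_\infty)/\rho_n$ has lower limit $-\sigma$. Applied to $-\boldsymbol x$, it shows that the upper limit is $\sigma$.

Finally, $e_{n+1}-e_n\to0$, by Theorem 4.1, (1), and (6). So every point of $[-\sigma,\sigma]$ is a limit point. This proves Theorem 3.1. □

### 6.6 The chain rule

*Proof of Theorem 4.2.* Write $\vec x_n:=(x_n^1,\dots,x_n^r)$. Since $y_n-g(\vec x_n)\to0$, a search yields a computable strictly increasing $f$ such that $\vec x_{f(n)}$ lies in the box of Definition 4.1 and

$$|y_{f(n)}-g(\vec x_{f(n)})|<2^{-n}.$$

By (2), the right side is $o(\rho_n)$. Applying Theorem 4.1 to each of the $r+1$ sequences gives $y_n=g(\vec x_n)+o(\rho_n)$. By (6), $\|\vec x_n-p\|=O(\rho_n)$, and Taylor's theorem completes the proof. □

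### 6.7 Randomness of volatile limits

*Proof of Theorem 4.3.* We show that $\sigma=0$ if $x_\infty$ is d.c.e. or is not random.

Suppose $x_\infty$ is d.c.e. Then it is the limit of a difference $\boldsymbol y$ of two bounded nondecreasing computable rational sequences. The sequence $\boldsymbol y$ is tame, and Fact B gives $y_n-y_\infty=O(\omega_n)=o(\rho_n)$. By Theorem 4.2, $x_n-x_\infty=o(\rho_n)$, so $\sigma=0$ by Theorem 3.1.

Suppose $x_\infty$ is not random. Then there is a computable list of rational intervals $I_i=(a_i,b_i)$ of finite total length, infinitely many of which contain $x_\infty$.

**Definition of the holding rule.** Let $f_i(z):=\operatorname{clip}_{[a_i,b_i]}(z)-a_i$. Choose computable increasing days $N_i$ late enough that

$$H_m:=-\sum_{i:\ N_i\le m}f_i(x_m)$$

can be printed in polynomial time. This rule is bounded by $\sum|I_i|$.

**Analyzing its gains.** An antiderivative $F_i$ of $f_i$ is convex, is $|I_i|$-Lipschitz, and has second derivative 1 on $I_i$. Hence

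$$-f_i(x_m)\Delta_m\ge F_i(x_m)-F_i(x_{m+1})+\tfrac12\Delta_m^2\,\mathbf 1[x_m,x_{m+1}\in I_i].$$

Let $\nu_m$ count the indices $i$ with $N_i\le m$ and $x_m,x_{m+1}\in I_i$. The $F_i$ terms telescope to $O(\sum|I_i|)$, so tameness gives $\sum\nu_m\Delta_m^2<\infty$. By Fact B,

$$\sum_{m\ge n}\nu_m\Delta_m^2=O(\omega_n).$$

But $\nu_m\to\infty$, because $x_\infty$ lies in infinitely many of the open intervals. Therefore $\sum_{m\ge n}\Delta_m^2=o(\omega_n)$, and $\sigma=0$. □

## 7 Discussion

We have shown that the logical induction criterion fixes a sharp worst-case rate of convergence, common to every theory and every deductive process. Whenever a price attains that rate, its extreme fluctuations match those of Brownian motion, including the constant. In that case the reasoner overshoots and undershoots its eventual opinion infinitely often, and the size of the overshoots is determined by the sum of the squares of its remaining revisions.

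The law does not supply usable error bars, since (2) implies that $\omega_n$ eventually exceeds every computable sequence that decreases to zero. It does identify what the reasoner is waiting for. Its distance from its limit is controlled by the weight of the programs that will halt but have not yet been seen to, even if its language cannot mention programs.

Some questions remain. When the volatility is zero, we obtain only the bound $o(\rho_n)$. Fact B gives $O(\omega_n)$ for prices of bounded variation, and we have not classified the rates in between. We also have not determined the volatilities of the particular algorithm of Garrabrant et al. (2016a), which may depend on how it chooses among clearing prices. Finally, Theorem 3.2 treats one sentence at a time. We do not know whether a single logical inductor can give positive volatility to every undecidable sentence. By Theorem 4.3, each limiting belief of such a reasoner would be 0, 1, or Martin-Löf random.
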